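# Bayesian Network Classifiers from Data Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree augmented naive Bayes (TAN) classifiers and Chow–Liu multinets are fitted to complete data by a spanning tree computation. When values are missing at random, the usual methods are local searches without a global guarantee. We determine the cost of learning these models under an arbitrary, unknown missing-at-random mechanism that leaves each instance intact with probability at least $\alpha$. For $n$ attributes whose conditional probabilities are bounded away from zero, we learn a model with Kullback–Leibler error $\varepsilon$, without knowing the graph, in time $n^{O(\log(1/\alpha))}\,\mathrm{poly}(1/\varepsilon)$. This is polynomial for every fixed $\alpha$. We then prove that the exponent is optimal, up to a constant factor, for statistical query algorithms, a class that includes EM. The lower bound holds even when the graph is known, the class is always observed, and the Bayes error is close to zero.

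## 1. Introduction

Training data for classification are often incomplete, and the gaps are seldom accidental. A physician orders one test because of the outcome of another. The standard assumption in such cases is that values are *missing at random* (MAR): the chance of a pattern of omissions may depend in any way on the values that remain visible (Rubin, 1976).

Friedman, Geiger, and Goldszmidt (1997) showed that TAN models and the multinets of Chow and Liu (1968) are accurate classifiers that need no search when the data are complete. They left missing values for future work. They observed that the likelihood is still a valid score under MAR, but that it stops decomposing over the network. They also suggested that efficient inference in TAN models should make these models good candidates for learning from incomplete data.

Efficient inference makes each step of EM cheap, but EM may stop at a poor local maximum. Discarding the incomplete records leaves a biased sample. Correcting that bias by reweighting requires the mechanism, which is an unknown function of exponentially many configurations. This leads to our question: can these classifiers be learned efficiently under MAR, with no model of the mechanism?

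Some condition is needed, since a variable might never be seen. We use the customary one, that every instance is reported in full with probability at least $\alpha$. For networks with conditional probabilities bounded away from zero, we prove two results.

- TAN models and multinets can be learned in time $n^{O(\log(1/\alpha))}$, times a polynomial in the number of classes and the inverse accuracy (Theorem 1).
- Statistical query algorithms need complexity $n^{\Omega(\log(1/\alpha))}$ to classify noticeably better than a coin toss (Theorem 2).

The growing exponent is a computational price specific to MAR. With unlimited time, polynomially many records in $n$ and $1/\alpha$ suffice. If values are missing *completely* at random, polynomial time in $n$ and $1/\alpha$ suffices too.

Our algorithm alternates between two steps. It first replaces the current tree by a convex family, obtained by multiplying the tree by sums of squares of polynomials. Inference in the tree lets us maximize the likelihood globally over this family. It then projects the maximizer back to a tree.

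For the lower bound, we select the complete records so that the informative correlations vanish from them. MAR forces the rejected instances to reappear in other records. We use an error-correcting code to conceal the correlations there as well.

Section 2 defines the problem. Section 3 proves the facts about trees that the algorithm needs. Section 4 gives the algorithm and Section 5 the lower bound. Section 6 discusses related work and limitations, and Section 7 concludes.

## 2. Learning from incomplete data

An *instance* $x=(c,a)$ assigns values to a variable $C$ with $m$ values and to discrete attributes $A_1,\dots,A_n$, where $n\ge2$. Usually $C$ is the class. We also allow it to be a tuple of variables that can be missing separately.

Fix $\gamma\in(0,1/2]$. A *$\gamma$-tree* is a tree-structured Bayesian network on the attributes whose table entries are all at least $\gamma$. Thus each attribute has at most $1/\gamma$ values. A *$\gamma$-multinet* is a distribution $P(c,a)=P(c)P_c(a)$ in which each $P_c$ is a $\gamma$-tree. The prior is arbitrary and the trees may differ.

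A *$\gamma$-TAN* is a TAN on a class, a root attribute, and $n$ further attributes, where the tables of these $n$ attributes have entries at least $\gamma$. The root is unrestricted. Taking $C$ to be the pair (class, root), and adding vacuous edges, makes it a $\gamma$-multinet.

A *record* $s$ assigns values to some of the variables. We identify it with the set of instances consistent with it. A mechanism is MAR if the probability of reporting $x$ as $s$ is the same number $\pi(s)$ for all $x\in s$. Thus $\pi$ is any nonnegative function with $\sum_{s\ni x}\pi(s)=1$ for all $x$. It has *overlap* $\alpha\in(0,1/2]$ if $\pi(\{x\})\ge\alpha$ for all $x$. The learner knows $\alpha$ and $\gamma$, and receives independent records from

$$P^\pi(s)=\pi(s)P(s).$$

Logarithms are natural, $D$ is Kullback–Leibler divergence, and running times count arithmetic operations. Through Section 4, the constants in $O(\cdot)$ and $\lesssim$ depend only on $\gamma$. We use Pinsker's inequality $\|P-M\|_1^2\le 2D(P\|M)$ and the variational inequality

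$$\mathbb E_M f\le D(M\|P)+\log \mathbb E_P e^f. \tag{1}$$

The following lemma quantifies the classical fact that the likelihood identifies $P$ under MAR (Gill, van der Laan, & Robins, 1997).

**LEMMA 1** *For all distributions $P$ and $M$ on instances,*
$$\alpha D(P\|M)\le \mathbb E_{s\sim P^\pi}\log\frac{P(s)}{M(s)}\le D(P\|M).$$

**Proof:** The middle term is $D(P^\pi\|M^\pi)$, so data processing gives the upper bound. Since $P^\pi$ and $M^\pi$ both sum to one, this term also equals
$$\sum_s\pi(s)\Big[P(s)\log\frac{P(s)}{M(s)}-P(s)+M(s)\Big].$$
Every bracket is nonnegative. Keeping only the complete records gives the lower bound. ∎

By Lemma 1 and Hoeffding's inequality, maximizing the likelihood over a fine grid of $\gamma$-multinets attains error $\varepsilon$ from $\mathrm{poly}(n,m,1/\alpha,1/\varepsilon)$ records. The difficulty lies in the maximization.

We will use a constrained form of the Chow–Liu procedure. For a nonnegative measure $\nu$ on attribute vectors, `Fit-Tree`$(\nu)$ returns a $\gamma$-tree $Q$ maximizing $\int\log Q\,d\nu$. It finds the best table with entries at least $\gamma$ for each possible root and each directed edge, and then takes a maximum weight arborescence (Edmonds, 1967). It runs in polynomial time and needs only the pairwise marginals of $\nu$.

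## 3. The neighborhood of a tree

### 3.1. Comparing two trees

Daskalakis and Pan (2017) prove that any two tree distributions $P$ and $Q$, even on different trees, have a common factorization. That is, for some ordering of the attributes, there are sets $\Pi_i$ of at most five predecessors of $i$ such that

$$P(a)=\prod_i p_i(a_i\mid a_{\Pi_i}),\qquad Q(a)=\prod_i q_i(a_i\mid a_{\Pi_i}),$$

where $p_i$ and $q_i$ are the corresponding conditional distributions. Fix such a factorization, and put

$$h_i(u)=1-\sum_v\sqrt{p_i(v\mid u)\,q_i(v\mid u)},\qquad V=\sum_i\max_u h_i(u).$$

A $\gamma$-tree gives probability at least $\gamma^j$ to each assignment to $j$ attributes, as one sees by sampling it from the root. In particular $p_i,q_i\ge\gamma^6$. Call a measure *balanced* if it gives mass at least $\gamma^5/2$ to each assignment to at most five attributes.

**LEMMA 2** *Let $P,Q,Q'$ be $\gamma$-trees.*

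*(a) $D(P\|Q)$ and $V$ are within constant factors of each other, and $\mathbb E_Q(P/Q)^z\le e^{O(V)}$ for $z=\pm2$.*

*(b) For a constant $\kappa\ge1$ depending only on $\gamma$,*
$$D(P\|Q)\le\kappa D(Q\|P),\qquad D(P\|Q')\le\kappa\big(D(P\|Q)+D(Q\|Q')\big).$$

*(c) There is a function $W>0$ with $\mathbb E_PW=1$ such that every balanced $\nu$ satisfies*
$$D(P\|Q)\lesssim\int\Big(\log W+\tfrac12\log\frac PQ\Big)\,d\nu .$$

**Proof:** (a) The divergence between $p_i(\cdot\mid u)$ and $q_i(\cdot\mid u)$ is at least $2h_i(u)$. The chain rule therefore gives $D(P\|Q)\ge2\gamma^5V$.

For $y\in[\gamma^6,\gamma^{-6}]$ we have $y^z\le1+z(y-1)+O((\sqrt y-1)^2)$. Under $Q$, the expectation of $(p_i/q_i)^z$ given the earlier attributes is thus at most $1+O(\max_u h_i(u))$. Taking these expectations successively gives $\mathbb E_Q(P/Q)^z\le e^{O(V)}$. Jensen's inequality then gives $D(P\|Q)\le\log\mathbb E_Q(P/Q)^2\lesssim V$.

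(b) The first claim follows from (a), because $V$ is symmetric. By (1),
$$D(P\|Q')=D(P\|Q)+\mathbb E_P\log\frac Q{Q'}\le2D(P\|Q)+\log\mathbb E_{Q'}(Q/Q')^2,$$
and (a) bounds the last term.

(c) Let $W=\prod_i\sqrt{q_i/p_i}\,\big/\,(1-h_i(a_{\Pi_i}))$. Under $P$, each factor has conditional expectation one. The integrand is at least $\sum_i h_i(a_{\Pi_i})$, whose integral is at least $\gamma^5V/2$. Now apply (a). ∎

### 3.2. A convex family around a tree

Let $\mathcal H_k$ be the linear span of the functions that depend on at most $k$ attributes. Its dimension is $n^{O(k)}$. Given a $\gamma$-tree $Q$ and $\beta\ge2$, let $\mathcal K(Q)$ be the set of measures $Q(a)g(a)$ such that

$$g\text{ is a sum of squares of functions in }\mathcal H_k,\qquad \|g\|_2\le\beta\,\mathbb E_Q g .$$

Here and below, norms of functions are taken with respect to $Q$. The set $\mathcal K(Q)$ is a convex cone containing $Q$. We show that it approximates every nearby tree much better than $Q$ does.

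**LEMMA 3** *For $L\ge1$ and $\eta\in(0,1)$, one can choose $\beta=e^{O(L)}$, independent of $\eta$, and $k=O(L+\log(1/\eta))$ with the following property. If $P,Q$ are $\gamma$-trees and $\Delta=D(P\|Q)\le L$, then $\mathcal K(Q)$ contains a distribution $M$ with $D(P\|M)\le\eta\Delta^4$.*

**Proof:** We may assume $\Delta>0$. Let $g_i=\sqrt{p_i/q_i}-1$, and for complex $z$ write
$$F(z)=\prod_i(1+zg_i)=\sum_l z^lF_l .$$
Then $F_l\in\mathcal H_{6l}$, and $F(1)$ is the function $f=\sqrt{P/Q}$.

Under $Q$, the conditional expectations of $g_i$ and $g_i^2$ are $-h_i$ and $2h_i$. For $|z|\ge1$, that of $|1+zg_i|^2$ is therefore at most $1+4|z|^2h_i$. Hence $\|F(z)\|_2\le e^{2V|z|^2}$. Cauchy's formula on the circle of radius $R$ gives $\|F_l\|_2\le e^{2VR^2}R^{-l}$. The truncation $p=\sum_{l\le j}F_l$ thus satisfies

$$\|f-p\|_2\le e^{2VR^2}R^{-j}\qquad\text{for every }R\ge2. \tag{2}$$

Since $g_i$ is bounded, $|1+zg_i|^4\le1+4g_i\operatorname{Re}z+O(g_i^2)$ when $|z|=2$. The same argument gives $\|F_l\|_4\le e^{O(L)}2^{-l}$. Hence $\|p\|_4\le e^{O(L)}$ for every $j$.

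Take $R=2\sqrt{L/\Delta}$ and $j\ge16$. Since $V\lesssim\Delta$, the right side of (2) is at most
$$\xi=e^{O(L)}\,2^{-j}(\Delta/L)^8 .$$
Take $j$ large enough that $\xi\le1/2$, and set
$$M=Q\,(p^2+\xi)/Z,\qquad Z=\|p\|_2^2+\xi\in[1/4,\,1+4\xi].$$
The bound on $\|p\|_4$ shows that $M\in\mathcal K(Q)$ for $k=6j$ and a suitable $\beta=e^{O(L)}$.

From $\log y\le y-1$ we get $\log\big(f/\sqrt{p^2+\xi}\big)\le|f-p|/\sqrt\xi$. By Cauchy–Schwarz and Lemma 2(a),
$$D(P\|M)\le\log Z+\frac{2}{\sqrt\xi}\,\mathbb E_Q\big[f^2|f-p|\big]\le4\xi+2\|f^2\|_2\sqrt\xi\le e^{O(L)}2^{-j/2}\Delta^4 .$$
A choice of $j=O(L+\log(1/\eta))$ meets all the requirements. ∎

### 3.3. Returning to a tree

The norm constraint in $\mathcal K(Q)$ keeps a small amount of outlying mass from misleading `Fit-Tree`.

**LEMMA 4** *Let $P,Q,L,\beta$ be as in Lemma 3. Let $M\in\mathcal K(Q)$ be a distribution with $D(P\|M)\le\gamma^{10}/2$, and let $Q'$ be the output of* `Fit-Tree`$(M)$*. Then*
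$$D(P\|Q')\le e^{O(L)}D(P\|M)^{1/4},$$
*with a constant that does not depend on $k$.*

**Proof:** By Pinsker's inequality, $M$ is balanced. Since $P$ is a candidate in `Fit-Tree`, we have $\mathbb E_M\log(P/Q')\le0$. Lemma 2(c) and (1) give
$$D(P\|Q')\lesssim\mathbb E_M\log W\le D(M\|P).$$

Put $u=M/Q$ and $v=P/Q$. Wherever $u>v$,
$$u\log\frac uv\le(u-v)\Big(1+\log\frac uv\Big)\le4(u-v)^{1/2}u^{3/4}v^{-1/4}.$$
Elsewhere the left side is nonpositive. Hölder's inequality with exponents $2$, $8/3$, and $8$ yields
$$D(M\|P)\le4\,\|M-P\|_1^{1/2}\,(\mathbb E_Qu^2)^{3/8}\,(\mathbb E_Qv^{-2})^{1/8}.$$
Here $\mathbb E_Qu^2\le\beta^2$, and $\mathbb E_Qv^{-2}\le e^{O(L)}$ by Lemma 2(a). Pinsker's inequality finishes the proof. ∎

## 4. Learning the classifier

### 4.1. An initial model from the complete records

The complete records with $C=c$ have a distribution $\tilde P_c$ proportional to $P_c(a)\pi(\{(c,a)\})$. Thus $\alpha\le\tilde P_c/P_c\le1/\alpha$. This bias can make an important parent value rare, so we rebalance before fitting a tree.

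Let $\tau=\gamma^5/8$. The procedure `Initialize` maintains a weight function $\omega$, initially zero, and the measure $\nu=\omega\tilde P_c$.

1. From fresh records, estimate within $\tau$ the total mass of $\nu$, and the mass of each assignment to at most five attributes.
2. If some assignment $E$ has estimated mass below $6\tau$, replace $\omega$ by $\min(\omega+\tau1_E,\,1/\alpha)$ and go to step 1.
3. If the estimated total mass exceeds $3/2$, replace $\omega$ by $\max(\omega-\tau,0)$ and go to step 1.
4. Estimate the pairwise marginals of $\nu$ within a sufficiently small multiple of $1/n$. Apply `Fit-Tree` to them and return the result $Q_c^0$.

**LEMMA 5** *If all estimates have the stated accuracy,* `Initialize` *makes $O(1/\alpha)$ updates, and $D(P_c\|Q_c^0)\lesssim\log(1/\alpha)$.*

**Proof:** Let $\omega^*=P_c/\tilde P_c$, which takes values in $[0,1/\alpha]$. The potential $\mathbb E_{\tilde P_c}(\omega-\omega^*)^2$ is initially at most $1/\alpha$. An update in step 2 occurs only if $P_c(E)-\nu(E)\ge\tau$. An update in step 3 occurs only if $\nu$ has mass at least $1+\tau$. In either case the potential falls by at least $2\tau^2-\tau^2$, and clipping cannot raise it. This bounds the number of updates.

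At termination, $\nu$ is balanced, has mass at most 2, and satisfies $\nu\le P_c/\alpha^2$. The logarithms of table entries are bounded, so step 4 ensures $\int\log(P_c/Q_c^0)\,d\nu\le1$. For the function $W$ of Lemma 2(c), the inequality $\log W\le2\log(1/\alpha)+\alpha^2W$ gives
$$\int\log W\,d\nu\le4\log(1/\alpha)+1 .$$
The claim follows from Lemma 2(c). ∎

### 4.2. Removing the bias

Let $L_0\ge1$, with $L_0=O(\log(1/\alpha))$, be the bound in Lemma 5. Put $L=3\kappa^3L_0$ and take $\beta$ from Lemma 3. Choose $G=e^{O(L)}$ to be at least the factor in Lemma 4 and at least $L(2/\gamma^{10})^{1/4}$. For a target error $\varepsilon$, set

$$\eta=\frac{\alpha}{2G^4},\qquad \varepsilon_0=(\varepsilon/4)^4,\qquad \zeta=\frac{\alpha\varepsilon_0}{24G^4}.$$

Lemma 3 then supplies $k=O(\log(1/\alpha))$. The procedure `Construct-MAR` is as follows.

1. Run `Initialize` for each $c$, and set $Q_c=Q_c^0$. If it runs out of records or exceeds its bound on updates, take $Q_c^0$ to be uniform.
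2. Put $\bar Q(c,a)=Q_c(a)/m$. Let $\mathcal M$ consist of the mixtures $(1-\zeta)M'+\zeta\bar Q$, where $M'$ is a distribution with $M'(c,\cdot)\in\mathcal K(Q_c)$ for every $c$. Using fresh records, find $\hat M\in\mathcal M$ that maximizes the average of $\log\hat M(s)$ to within $\zeta$.
3. For each $c$, set $Q_c$ to `Fit-Tree`$(\hat M(\cdot\mid c))$. If now $D(Q_c^0\|Q_c)>2\kappa^2L_0$, reset $Q_c$ to $Q_c^0$.
4. Perform steps 2 and 3 for a total of $\lceil\log_2(2L^4/\varepsilon_0)\rceil+1$ rounds. Return $\hat P(c,a)=\hat M(c)Q_c(a)$.

**THEOREM 1** *Let $P$ be a $\gamma$-multinet, let $\pi$ be any MAR mechanism with overlap $\alpha$, and let $\varepsilon,\delta\in(0,1/3)$. With probability at least $1-\delta$,* `Construct-MAR` *returns a $\gamma$-multinet $\hat P$ with $D(P\|\hat P)\le\varepsilon$. The number of records and the running time are at most*
$$n^{O(\log(1/\alpha))}\,\big(m\log(1/\delta)/\varepsilon\big)^{O(1)} .$$

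**Proof:** Call $c$ *frequent* if $P(c)\ge\zeta/(mn\log(1/\gamma))$. Every $\gamma$-tree $Q$ satisfies $D(P_c\|Q)\le n\log(1/\gamma)$. The other values of $c$ therefore contribute at most $\zeta$ to $\sum_cP(c)D(P_c\|Q_c)$.

A record is complete and has $C=c$ with probability at least $\alpha P(c)$. By Hoeffding's inequality, polynomially many records make Lemma 5 apply to all frequent $c$, with probability at least $1-\delta/2$.

*Step 2 is efficient.* Let $\phi_c$ be an orthonormal basis of $\mathcal H_k$ in $L^2(Q_c)$, written as a column vector. We can write
$$M'(c,a)=Q_c(a)\,\phi_c(a)^{\top}\rho_c\,\phi_c(a),\qquad \rho_c\succeq0,\quad\sum_c\operatorname{tr}\rho_c=1 .$$
This uses $J=m\,n^{O(k)}$ variables. The probability of a record is linear in them:
$$M'(s)=\sum_c\operatorname{tr}(\rho_c\Gamma_{c,s}),\qquad \Gamma_{c,s}=\mathbb E_{Q_c}\big[\phi_c\phi_c^{\top}1\{(c,a)\in s\}\big].$$

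The space $\mathcal H_k$ is spanned by indicators of partial assignments. Each entry of $\Gamma_{c,s}$ is thus a combination of $n^{O(k)}$ probabilities of partial assignments under the tree $Q_c$. These are computed by propagation (Pearl, 1988). The same method computes the basis, the convex norm constraints, and the marginals and divergences in step 3.

The objective is concave, and every $M\in\mathcal M$ satisfies $M(s)\ge e^{-\Lambda}$, where $\Lambda=\log(m/(\zeta\gamma^n))$. Since $\beta\ge2$, the feasible set contains, within its affine hull, a ball of radius $e^{-\mathrm{poly}(J)}$ near the parameters of $\bar Q$. The ellipsoid method therefore solves the program in polynomial time.

*Step 2 is accurate.* Since $0\preceq\Gamma_{c,s}\preceq I$, the function $\log M(s)\in[-\Lambda,0]$ is $e^\Lambda$-Lipschitz in the trace norm of $(\rho_c)$. The family of these functions has a uniform $\zeta/4$-net of logarithmic size $O(J(\Lambda+\log(1/\zeta)))$. By Hoeffding's inequality, $\mathrm{poly}(J,1/\zeta,\log(1/\delta))$ records per round bring all averages within $\zeta$ of their expectations, in all rounds, with probability at least $1-\delta/2$. Lemma 1 then gives

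$$D(P\|\hat M)\le\frac1\alpha\Big(\min_{M\in\mathcal M}D(P\|M)+3\zeta\Big). \tag{3}$$

*The trees stay in range.* For frequent $c$, let $\Delta_c=D(P_c\|Q_c)$. If step 3 does not reset $Q_c$, Lemma 2(b) gives $\Delta_c\le\kappa(L_0+2\kappa^2L_0)\le L$. If it does, the discarded tree $Q'$ satisfies
$$2\kappa^2L_0<D(Q_c^0\|Q')\le\kappa^2L_0+\kappa D(P_c\|Q'),$$
so $D(P_c\|Q')>L_0$. Hence a reset only lowers the error, and $\Delta_c\le L$ throughout.

*The error contracts.* Let $\Phi=\sum_{c\text{ frequent}}P(c)\Delta_c^4$ at the start of a round. Form $M'$ from the true prior, the distributions of Lemma 3 for frequent $c$, and $Q_c$ for the other $c$. Mixing with $\bar Q$ adds at most $-\log(1-\zeta)\le2\zeta$ to the divergence. The minimum in (3) is thus at most $\eta\Phi+3\zeta$, and

$$G^4D(P\|\hat M)\le\frac{G^4}{\alpha}(\eta\Phi+6\zeta)=\frac\Phi2+\frac{\varepsilon_0}4 . \tag{4}$$

Let $d_c=D(P_c\|\hat M(\cdot\mid c))$. After step 3, every frequent $c$ has $\Delta_c\le Gd_c^{1/4}$. This follows from Lemma 4 when $d_c\le\gamma^{10}/2$, and from $\Delta_c\le L$ otherwise. The chain rule gives $\sum_cP(c)d_c\le D(P\|\hat M)$. By (4), the new value of $\Phi$ is at most $\Phi/2+\varepsilon_0/4$.

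Initially $\Phi\le L^4$, so $\Phi\le\varepsilon_0$ both before and after the last round. By (4), the final prior has divergence at most $\varepsilon_0$ from the true one. Jensen's inequality now gives
$$D(P\|\hat P)\le\varepsilon_0+\varepsilon_0^{1/4}+\zeta\le\varepsilon .$$
Finally, all powers of $1/\alpha$ in the resource bounds are absorbed in $n^{O(\log(1/\alpha))}$. ∎

**COROLLARY 1** *Within the same resource bounds, one can learn a classifier whose error exceeds the Bayes error by at most $\varepsilon$. If $P$ is a $\gamma$-TAN, the classifier can be a TAN.*

**Proof:** Predicting the most probable class under $\hat P$ has excess error at most $\|P-\hat P\|_1$. Run Theorem 1 with error $\varepsilon'$. Pinsker's inequality gives the first claim for $\varepsilon'=\varepsilon^2/2$.

For the second, apply `Construct-TAN` of Friedman et al. (1997) to the exact marginals of $\hat P$. It returns a TAN $T$ minimizing $D(\hat P\|T)$. Comparison with the TAN $\hat P(c)P_c(a)$ gives
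$$D(\hat P\|T)\le\kappa\varepsilon'+\sqrt{2\varepsilon'}\,n\log(1/\gamma).$$
A polynomially small $\varepsilon'$ therefore ensures $\|P-T\|_1\le\varepsilon$. ∎

## 5. A matching lower bound

A *statistical query* algorithm (Kearns, 1998) accesses the data by choosing a function from records to $[-1,1]$. It receives the expectation under $P^\pi$, up to an adversarial error no larger than a given tolerance. EM and structural EM have this form, because they use the data through expected counts. So does `Initialize`. Step 2 of `Construct-MAR` maximizes the expectation of a bounded concave function, which can also be done by such queries with polynomial overhead (Feldman, Guzmán, & Vempala, 2017).

**THEOREM 2** *There are constants $c_0,\alpha_0>0$ such that the following holds whenever $1/n\le\alpha\le\alpha_0$. There is a family of two-class $\frac14$-TANs on one common graph, with $m\le1/\alpha$ and Bayes error at most $\alpha^{c_0}$. Each comes with a MAR mechanism of overlap $\alpha$ that never hides the class. Every randomized algorithm that makes at most $n^{c_0\log(1/\alpha)}$ statistical queries, of tolerance at least $n^{-c_0\log(1/\alpha)}$, has expected classification error at least $0.49$ on some member of the family. This holds even though all attributes are observed at test time.*

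The rest of this section gives the proof.

### 5.1. The networks

Fix a sufficiently small absolute constant $\theta>0$, and put
$$K=\Big\lfloor\frac{\log(1/\alpha)}{\log(1024/\theta)}\Big\rfloor,\qquad r=\lfloor\theta K/8\rfloor,\qquad t=\lceil50\theta^2K\rceil,\qquad d=\lfloor\theta^3K\rfloor .$$
By choosing $\alpha_0$ small, we may assume that $K$ is large. For $y\in\{\pm1\}^K$, write $y_T$ for its restriction to $T$, and $y^I=\prod_{i\in I}y_i$. Vectors are multiplied coordinatewise.

Choose $v_1,\dots,v_K\in\mathbb F_2^r$, and define codewords by $\chi(z)_i=(-1)^{v_i\cdot z}$. We require two properties:

- (i) Any $t+d$ of the vectors $v_i$ are linearly independent.
- (ii) For $z\ne0$, at least $K/4$ coordinates of $\chi(z)$ equal $-1$.

A random choice violates (i) with probability at most $e^{O(\theta^2\log(1/\theta)K)}2^{-r}$, and (ii) with probability at most $2^re^{-K/8}$. So suitable vectors exist.

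The class $B\in\{\pm1\}$ and the root attribute $Z\in\mathbb F_2^r$ are independent and uniform. The other attributes take values $\pm1$. The root has children $H_1,\dots,H_K$, called *hubs*, with $\mathbb E[H_i\mid Z]=\chi(Z)_i/2$. Hub $i$ has $\ell=\lfloor n/K\rfloor-1$ children $X_{i1},\dots,X_{i\ell}$, called *leaves*.

A member of the family is indexed by $\sigma\in\{1,\dots,\ell\}^K$. Let $N_1,\dots,N_K$ be signs of mean $\theta$, independent of each other and of $(B,Z,H)$, and set
$$Y_i=H_iN_i,\qquad X_{i\sigma_i}=BY_i .$$
All other leaves, and any attributes left over, are independent and uniform.

This is a $\frac14$-TAN with $m=2^{r+1}\le1/\alpha$. By Hoeffding's inequality, the sign of $\sum_iH_iX_{i\sigma_i}$ predicts $B$ with error at most $e^{-\theta^2K/2}$.

### 5.2. Two ways to conceal the correlations

For $T\subseteq\{1,\dots,K\}$, let $R_T=\prod_{i\in T}(1-\theta N_i)$. Our first weight function selects the complete records.

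**LEMMA 6** *There is a function $w(N)=\sum_{|T|\le t}w_TR_T$ with $w\ge2^{-K}$ and $|w_T|\le(8/\theta)^K$, such that $\mathbb E[wN^I]=0$ whenever $1\le|I|\le d$.*

**Proof:** Let $Q$ be the law of $N$ and let $U$ be uniform. Both are product distributions, and for this pair $V\le\theta^2K$. Apply (2) with $R=2$ and $j=\lceil20\theta^2K\rceil$. We obtain a polynomial $p$ of degree at most $j$ with
$$\|p-\sqrt{U/Q}\|_2\le\xi=e^{-5\theta^2K}.$$
The measure $\mu=Q(p^2+\xi)$ then satisfies $\|\mu-U\|_1\le4\xi$.

Consider the matrix $\Gamma_{II'}=\int N^IN^{I'}d\mu$, indexed by sets of size at most $d$. It has at most $e^{\theta^2K}$ rows, and each entry is within $4\xi$ of the corresponding entry of the identity. Its distance from the identity in the $\ell_1$ operator norm is thus at most $1/4$. The solution of $\Gamma b=1_\emptyset$, where $1_\emptyset$ is the unit vector at the empty set, therefore has $\|b-1_\emptyset\|_1\le1/2$.

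Set $w=(p^2+\xi)\sum_Ib_IN^I$. Then $\mathbb Ew=1$, the required moments vanish, and $w\ge\xi/2\ge2^{-K}$. The degree of $w$ is at most $2j+d\le t$.

Since $Q\ge4^{-K}$ everywhere, $w\le4^K$, and so its monomial coefficients are at most $4^K$ in absolute value. Substituting $N_i=(1-R_{\{i\}})/\theta$ gives the expansion and the bound on $w_T$. ∎

Under MAR, the term $w_TR_T$ can be offset in records that show only the hubs in $T$. Its sign is arbitrary, so these records need a positive base probability, and that base must also conceal the correlations. The next lemma provides one that does not look at any hub. It favors instances whose informative leaves outside $T$ spell a codeword that tends to disagree with the informative leaves inside $T$.

Call a random variable $F$ *$T$-neutral* if $\mathbb E[F\,\varphi(H_T)\,Y^I]=0$ for every function $\varphi$ and all $I$ with $1\le|I|\le d$.

**LEMMA 7** *Let $|T|\le t$. Then $R_T$ is $T$-neutral. There is also a $T$-neutral function $G_T$ of $Y$ alone with $4^{-K}\le G_T\le2^K$.*

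**Proof:** Write $\bar T$ for the complement of $T$. Given $Z=z$, the $Y_i$ are independent with means $\theta\chi(z)_i/2$. Hence
$$\Pr\big[Y_{\bar T}=\chi(z+z')_{\bar T}\mid Z=z\big]=p_T\,\varrho^{\,\mathrm{wt}(z')},$$
where
$$p_T=\Big(\frac{2+\theta}4\Big)^{|\bar T|},\qquad \varrho=\frac{2-\theta}{2+\theta}\le e^{-\theta},$$
and $\mathrm{wt}(z')$ counts the coordinates in $\bar T$ at which $\chi(z')$ is $-1$.

For functions $g$ on $\{\pm1\}^T$, define
$$(\mathcal Ag)(u)=\sum_{z'\ne0}\varrho^{\,\mathrm{wt}(z')}g\big(u\,\chi(z')_T\big).$$
By (ii), the operator norm of $\mathcal A$ in the supremum norm is at most
$$2^re^{-\theta(K/4-t)}\le e^{-\theta K/8}\le4^{-t-1}.$$

Let $\psi(u)=\prod_{i\in T}(1-2\theta u_i)$, which lies in $[2^{-t},2^t]$, and solve
$$g+\mathcal Ag=\psi-2^{-t-1}.$$
By the Neumann series, $g$ differs from the right side by at most $2^{-t-1}$. Thus $0\le g\le2^{t+1}$. Define
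$$G_T(y)=2^{-t-1}p_T+\sum_z1\{y_{\bar T}=\chi(z)_{\bar T}\}\;g\big(y_T\,\chi(z)_T\big).$$
By (ii), at most one term in the sum is nonzero, which gives the stated bounds. By construction,

$$\mathbb E[G_T\mid Z,H_T,Y_T]=p_T\prod_{i\in T}\big(1-2\theta Y_i\chi(Z)_i\big). \tag{5}$$

We check neutrality in two cases. First suppose that $I$ contains some $i\notin T$. By (i), there is a $z_0$ such that $\chi(z_0)$ is $-1$ at $i$ and $+1$ on the rest of $T\cup I$. Consider the map
$$(Z,H,Y)\mapsto\big(Z+z_0,\ H\chi(z_0),\ Y\chi(z_0)\big).$$
It preserves the distribution and fixes $H_T$ and $R_T$. It also fixes $G_T$, as one sees by reindexing the sum. It changes the sign of $Y^I$, so both expectations vanish.

Now suppose that $I\subseteq T$. Since $N$ is independent of $H$ and $\mathbb E[(1-\theta N_i)N_i]=0$,
$$\mathbb E[R_T\varphi(H_T)Y^I]=\mathbb E[\varphi(H_T)H^I]\;\mathbb E[R_TN^I]=0 .$$
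By (i), the triples $(\chi(Z)_i,H_i,Y_i)$ for $i\in T$ are independent, and $\mathbb E[\chi(Z)_i\mid H_i,Y_i]=H_i/2$. Averaging (5) therefore gives $\mathbb E[G_T\mid H_T,Y_T]=p_TR_T$. So the expectation for $G_T$ vanishes too. ∎

### 5.3. The mechanism and the query bound

Only the root and the hubs are ever hidden. With $\lambda=(\theta/512)^K$, the mechanism chooses what to show as follows.

| Shown among root and hubs | Probability |
|---|---|
| all of them | $\lambda w$ |
| the hubs in $T$, for $1\le\lvert T\rvert\le t$ | $8^{-K}G_T-\lambda w_TR_T$ |
| none | $1-8^{-K}\sum_{1\le\lvert T\rvert\le t}G_T-\lambda w_\emptyset$ |

These numbers sum to one by Lemma 6. They are nonnegative because
$$\lambda|w_T|R_T\le32^{-K}\le8^{-K}G_T\qquad\text{and}\qquad 8^{-K}\sum_TG_T\le2^{-K}.$$
The vector $Y$ is determined by the class and the leaves, and $R_T$ is determined by $Y$ and $H_T$. Each probability thus depends only on values that are shown, so the mechanism is MAR. Its overlap is at least $\lambda2^{-K}\ge\alpha$.

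Write a record as $(o,X)$, where $X$ lists the leaves and $o$ contains everything else, including the pattern of omissions. The joint law of $o$ and the informative leaves $(X_{i\sigma_i})_i$ does not depend on $\sigma$. The other leaves are uniform and independent of these.

Given $o$, any $d$ informative leaves are independent and uniform. For complete records this follows from Lemma 6, because $N$ is independent of $(B,Z,H)$. For the second row of the table it follows from Lemma 7, because $B$ is independent of $(H,Y)$. For the last row, use Lemma 7 with $\varphi=1$, together with $R_\emptyset=1$.

Let $\mathbb E_\sigma$ denote expectation over records for member $\sigma$. Let $\mathbb E_0$ denote expectation when $o$ has its common law and $X$ is uniform and independent of $o$. For a query $q$, let $\hat q_o$ be the Fourier transform of $q(o,\cdot)$. The preceding two paragraphs give
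$$|\mathbb E_\sigma q-\mathbb E_0q|\le\mathbb E_o\sum_{|I|>d}\big|\hat q_o(\{(i,\sigma_i):i\in I\})\big| .$$

For uniform $\sigma$, the set on the right is uniform over $\ell^{|I|}$ distinct sets. By Parseval and Cauchy–Schwarz, the corresponding term has average at most $\ell^{-|I|/2}$. Since $n\ge1/\alpha$ and $\alpha_0$ is small, we have $\ell\ge\sqrt n$ and $2^K\le n^{\theta^3K/8}$. Hence

$$\operatorname{avg}_\sigma|\mathbb E_\sigma q-\mathbb E_0q|\le2^K\ell^{-(d+1)/2}\le n^{-3u},\qquad u=\theta^3K/24 . \tag{6}$$

Consider an algorithm making at most $n^u$ queries of tolerance at least $n^{-u}$. Fix its random choices and answer every query with $\mathbb E_0q$. By (6), Markov's inequality, and a union bound, all these answers are valid for all but a fraction $n^{-u}$ of the indices $\sigma$. For those indices, the algorithm outputs one and the same classifier.

It remains to bound the accuracy of a fixed classifier. Average the distribution of a test instance over $\sigma$. Given $(B,Z,H)$, the groups of leaves are then independent, and group $i$ has density
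$$1+\theta BH_i\,\ell^{-1}\sum_jX_{ij}$$
with respect to the uniform distribution. The averaged distribution is therefore within total variation distance $K/\sqrt\ell$ of one in which $B$ is independent of all attributes.

The algorithm's error, averaged over $\sigma$ and its random choices, is thus at least
$$\tfrac12-K/\sqrt\ell-n^{-u}\ge0.49 .$$
Since $K=\Theta(\log(1/\alpha))$, a sufficiently small $c_0$ completes the proof of Theorem 2. ∎

The many-valued variable can also serve as the class. Fix $B=1$ and regard $Z$ as the class, so that all attributes are binary. Multiplying the leaves by $B$ converts each record above into a record of this model, and an estimate of this model gives an equally accurate estimate of the original one. The same lower bound therefore applies to estimating the distribution of a TAN with binary attributes and at most $1/\alpha$ classes.

## 6. Discussion

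### 6.1. Related work

For complete data, Bhattacharyya, Gayen, Price, and Vinodchandran (2021) and Daskalakis and Pan (2021) give sharp sample bounds for the Chow–Liu procedure. If values are missing completely at random, the complete records form an unbiased sample, and these bounds apply with an additional factor of $1/\alpha$. Goel, Kane, and Klivans (2019) learn Ising models under independent erasures.

Under general MAR, the standard tools are EM (Dempster, Laird, & Rubin, 1977) and structural EM (Friedman, 1997), which guarantee only local improvement. Van den Broeck, Mohan, Choi, and Pearl (2014) give consistent closed-form estimates for a known graph. They assume that the mechanism depends only on variables that are always observed, and they condition on the joint values of those variables. Sun and Tchetgen Tchetgen (2018) treat nonmonotone MAR by weighting, using a parametric model of the mechanism. We know of no earlier polynomial time guarantee for trees under an arbitrary unknown MAR mechanism with constant overlap, even with the graph known.

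Computational results exist for neighboring problems. Fotakis, Kalavasis, Kontonis, and Tzamos (2021) study coarsened labels and Gaussian means. Bhattacharyya, Daskalakis, Gouleakis, and Wang (2025) learn Gaussians under known censoring rules. Verchand, Pensia, Haque, and Kuditipudi (2026) study statistical and computational limits when part of the data is missing *not* at random. The hardness in Theorem 2 arises within MAR itself, where polynomially many records determine the distribution to any accuracy.

Several of our tools come from earlier work.

- The common factorization, and the use of local Hellinger distances, are due to Daskalakis and Pan (2017).
- Densities built from squared polynomials go back to Gallant and Nychka (1987). Their convex matrix form is developed by Marteau-Ferey, Bach, and Rudi (2020).
- Kontonis, Tzamos, and Zampetakis (2019) use polynomial approximation for unknown truncation. They approximate the selection rule, and must restrict its complexity. We approximate only the model.
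- `Initialize` adapts the boosting argument of Trevisan, Tulsiani, and Vadhan (2009).
- Deriving a query bound from bounded independence is standard (Blum et al., 1994; Feldman, Perkins, & Vempala, 2015). The new step in Section 5 is a MAR mechanism that produces this independence in every pattern, including the complete one.

### 6.2. Scope of the results

Theorem 1 assumes that the data come from the model, and the constant in its exponent depends on $\gamma$. We have not proved a corresponding result for tables containing zeros. The procedure establishes a complexity bound, and we make no claim about its speed in practice.

Theorem 2 is unconditional, but it concerns statistical query algorithms rather than all algorithms. It uses one variable, either the root or the class, whose number of values grows with $1/\alpha$. Theorem 1 allows such a variable at polynomial cost, so the two bounds match on the same family. Whether the exponent must grow when every variable is binary remains open.

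## 7. Conclusions

Efficient inference in TAN models and multinets does lead to efficient learning from incomplete data. With tables bounded away from zero and a fixed probability of complete observation, these models can be learned in polynomial time under every MAR mechanism. As that probability $\alpha$ decreases, the statistical query complexity is $n^{\Theta(\log(1/\alpha))}$, while the number of records needed stays polynomial. A mechanism that can be ignored in the likelihood can therefore still determine the cost of learning.
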